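\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PX}{\mathcal{P}_{\X}}
\newcommand{\dd}{\,\mathrm{d}}

\title{An elementary proof of universal approximation\\ on spaces of probability measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Pevn\'y and Kova\v{r}\'ik that neural networks with mean aggregation approximate every continuous function on a compact set of probability measures. The main simplification is to smooth the activation by averaging over the weight of a neuron instead of its bias. This average is invertible and cannot turn a non-polynomial into a polynomial, so the usual argument with mollifiers disappears. The proof invokes neither the Euclidean universal approximation theorem nor the theorems of Weierstrass, Stone--Weierstrass or Hahn--Banach. The original hypothesis that the activation is measurable and non-polynomial is shown to be insufficient, and the proof covers every activation for which the theorem is true.
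\end{abstract}

\section{Motivation}

A point cloud, a log of network connections, or a list of records in a JSON document is a collection whose size varies from sample to sample. Multi-instance learning calls it a \emph{bag} and often models it as a probability measure. A standard network for such data~\cite{edwards,somol,zaheer} computes features of each element, averages them over the bag, and passes the averages to a further non-linear layer. Pevn\'y and Kova\v{r}\'ik~\cite[Theorem~2]{pk} showed that this architecture is a universal approximator.

Their proof delegates the approximation to two substantial results, the Stone--Weierstrass theorem and the universal approximation theorem on $\R^d$~\cite{leshno}. The simplest later proof known to the author, written out by Ismailov~\cite{ismailov}, uses exponentials to reduce the second result to $d=1$. Both rely on the same treatment of a non-smooth activation $\sigma$, which is to average its translates. Such an average may be a polynomial although $\sigma$ is not: the average of the sine over a period is zero. One therefore argues by contradiction over all smoothing kernels, bounds the degrees of the resulting polynomials, and passes to a limit along an approximate identity.

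This work averages dilates instead:
\[
H\sigma(x)=\int_0^1\sigma(sx)\dd s=\frac1x\int_0^x\sigma(y)\dd y\qquad(x>0).
\]
The first expression shows that $H\sigma$ is a limit of networks. The second shows that it is smoother than $\sigma$, and also that it is not a polynomial, because $\sigma=(xH\sigma)'$. Differentiating a smoothed neuron then gives all products of features, and an explicit weighted average shows that these products suffice. The whole proof is in Section~\ref{sec:main}.

\section{Notation and summary of relevant work}\label{sec:notation}

The space of bounded continuous real functions on $\K$ is denoted by $C(\K,\R)$, and the supremum norm by $\|\cdot\|$. A family of functions is called \emph{dense} in $C(\K,\R)$ if each element of $C(\K,\R)$ is a uniform limit of members of the family. The members need not be continuous.

As in~\cite{pk}, $\X$ is any metric space and $\PX$ is a non-empty compact set of Borel probability measures on $\X$. The topology of $\PX$ may be any one in which the features $p\mapsto\int f\dd p$ used by the network are continuous, such as the weak$^*$ or the total variation topology.

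\subsection{Activation functions and the Euclidean theorem}

\begin{definition}
A function $\sigma:\R\to\R$ is \emph{admissible} if there is a compact interval on which it is Riemann integrable and not almost everywhere equal to a polynomial.
\end{definition}

Every continuous non-polynomial function is admissible. So is every locally bounded, almost everywhere continuous function that is not almost everywhere a polynomial. Indeed, polynomials representing it on each interval $[-n,n]$ would all coincide. Up to changes on a null set, this includes the activations of~\cite{leshno}.

\begin{theorem}[\cite{hornik,leshno}]\label{th:euclid}
If $\sigma$ is admissible and $\K\subset\R^d$ is compact, then the span of the functions $x\mapsto\sigma(w^{\mathrm T}x+c)$, $w\in\R^d$, $c\in\R$, is dense in $C(\K,\R)$.
\end{theorem}

Theorem~\ref{th:euclid} is recalled only for comparison. It is a special case of what is proved below, since the probability measures on $d+1$ points form a $d$-dimensional simplex.

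\subsection{Measurability is not sufficient}\label{sec:counter}

In~\cite{pk}, both Theorem~\ref{th:euclid} and the main theorem are stated for every measurable non-polynomial $\sigma$. In that form they are false. Let $\X=\{0,1\}$ and identify a probability measure $p$ with $s=p(\{1\})\in[0,1]$. Integrals against $p$ are the affine functions of $s$, so the networks are the sums $\sum_i\alpha_i\sigma(w_is+c_i)$. Let $\sigma$ be the indicator of a Cantor set of positive measure, which is Borel and not even almost everywhere a polynomial. Each term of the sum is constant or vanishes outside a nowhere dense set. Every network is therefore constant on a dense subset of $[0,1]$, and its distance from the function $s\mapsto s$ is at least $1/2$.

Some correction of the hypothesis is thus necessary. Theorem~\ref{th:main} uses admissibility, and Corollary~\ref{cor:sharp} shows that the same proof covers all remaining activations for which the statement holds.

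\section{Universal approximation theorem for probability spaces}\label{sec:main}

The following definition recalls the networks of~\cite{pk}.

\begin{definition}
For $\F\subset C(\X,\R)$, let $\A^\F$ be the linear span of the constants and the functions $p\mapsto\int f\dd p$, $f\in\F$, on $\PX$. For any family $\A$ of real functions on a set, put
\[
\Sigma(\sigma,\A)=\operatorname{span}\{\sigma(a)\mid a\in\A\},\qquad
\Sigma\Pi(\A)=\operatorname{span}\{a_1\cdots a_k\mid k\ge1,\ a_j\in\A\},
\]
where $\sigma(a)$ stands for $\sigma\circ a$.
\end{definition}

\begin{theorem}\label{th:main}
Let $\PX$ be a compact set of Borel probability measures on a metric space $\X$. If $\F\subset C(\X,\R)$ is dense and $\sigma$ is admissible, then $\Sigma(\sigma,\A^\F)$ is dense in $C(\PX,\R)$.\footnote{If $\F$ is instead uniformly dense among all continuous functions on a non-compact $\X$, apply the theorem to its bounded members.}
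\end{theorem}

\begin{corollary}[of the proof]\label{cor:sharp}
Let $\sigma:\R\to\R$ be arbitrary. The conclusion of Theorem~\ref{th:main} holds for all $\X$, $\PX$ and $\F$ if and only if at least one continuous non-polynomial function on $[0,1]$ is a uniform limit of sums $\sum_i\alpha_i\sigma(w_ix+c_i)$.
\end{corollary}

Write $\K=\PX$ and $\A=\A^\F$. The proof uses only the following property of this pair:
\begin{equation}\tag{$*$}\label{eq:star}
\begin{gathered}
\text{$\K$ is compact, and $\A$ is a linear subspace of $C(\K,\R)$}\\
\text{that contains the constants and separates points.}
\end{gathered}
\end{equation}
To check separation, suppose that $p$ and $q$ give the same integral to every $f\in\F$. By density they give the same integral to $\max\{0,1-n\operatorname{dist}(\cdot,C)\}$ for every non-empty closed $C\subset\X$. Letting $n\to\infty$ shows that they agree on closed sets, so $p=q$.

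There are two steps: sums of products approximate continuous functions, and networks approximate products. The first step is a form of the Stone--Weierstrass theorem. It is proved directly here, and a reader who accepts that theorem may skip the proof.

\begin{theorem}\label{th:products}
Under \eqref{eq:star}, $\Sigma\Pi(\A)$ is dense in $C(\K,\R)$.
\end{theorem}

\begin{proof}
The uniform closure $B$ of $\Sigma\Pi(\A)$ is an algebra. It contains the reciprocal of each strictly positive $u\in B$, because the series $\|u\|/u=\sum_{r\ge0}(1-u/\|u\|)^r$ converges uniformly.

Fix $f\in C(\K,\R)$ and $\epsilon>0$, and consider the compact set $Z=\{(p,q)\mid |f(p)-f(q)|\ge\epsilon\}$. By separation and scaling, the open sets $\{(p,q)\mid |a(p)-a(q)|>2\}$, $a\in\A$, cover $Z$. Let $a_1,\dots,a_m$ give a finite subcover, and put
\[
D(p,q)=1+\sum_{j=1}^m\bigl(a_j(p)-a_j(q)\bigr)^2,
\]
so that $D>5$ on $Z$. Since $D(q,q)=1$, compactness also gives $q_1,\dots,q_n$ such that each $p\in\K$ has $D(p,q_i)<2$ for some $i$. For $k\in\mathbb N$, the function
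\[
g_k(p)=\frac{\sum_{i=1}^n f(q_i)\,D(p,q_i)^{-k}}{\sum_{i=1}^n D(p,q_i)^{-k}}
\]
belongs to $B$. It is a weighted average of the values $f(q_i)$, in which each value at distance at least $\epsilon$ from $f(p)$ has weight at most $5^{-k}/2^{-k}$. Hence $\|g_k-f\|\le\epsilon+2n\|f\|(2/5)^k$, which is less than $2\epsilon$ for large $k$.
\end{proof}

For the second step, let $V$ be the set of uniform limits of functions from $\Sigma(\sigma,\A)$. It is a linear space closed under uniform limits. Let $\A_0=\{b\in\A\mid 0<b<1\}$, and note that each $b\in\A_0$ has compact range in $(0,1)$. Call $\varphi:[0,1]\to\R$ \emph{available} if it is Riemann integrable, is not almost everywhere a polynomial, and satisfies $\varphi(b)\in V$ for all $b\in\A_0$.

\begin{lemma}\label{lem:average}
If $\varphi$ is available, then so is $H\varphi(x)=\int_0^1\varphi(sx)\dd s$.
\end{lemma}

\begin{proof}
The function $H\varphi$ is bounded, and the identity
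\begin{equation}\label{eq:hardy}
x\,H\varphi(x)=\int_0^x\varphi(y)\dd y
\end{equation}
shows that it is continuous on $(0,1]$. It is therefore Riemann integrable. If it were equal to a polynomial $P$ almost everywhere, and thus on all of $(0,1]$, then \eqref{eq:hardy} would give $\varphi=(xP)'$ almost everywhere, which is excluded.

Let $\omega_n$ be the supremum of the gaps between the upper and lower sums of $\varphi$ over partitions of $[0,1]$ with mesh at most $1/n$. Riemann integrability gives $\omega_n\to0$. For $0<x\le1$, the division of $[0,x]$ into $n$ equal parts extends to such a partition, so $\frac xn\sum_{i=1}^n\varphi(ix/n)$ is within $\omega_n$ of the integral in \eqref{eq:hardy}. Thus, for $b\in\A_0$,
\[
\Bigl\|H\varphi(b)-\frac1n\sum_{i=1}^n\varphi\bigl(\tfrac in b\bigr)\Bigr\|\le\frac{\omega_n}{\min b}\longrightarrow0 .
\]
Each $\frac in b$ lies in $\A_0$, so the sums lie in $V$, and so does $H\varphi(b)$.
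\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Theorem~\ref{th:products}, it suffices to show that $a_1\cdots a_k\in V$ for all $a_1,\dots,a_k\in\A$. An invertible affine change of the argument of $\sigma$ does not alter $\Sigma(\sigma,\A)$, so we may assume that its interval of admissibility is $[0,1]$. Then $\sigma|_{[0,1]}$ is available, and by Lemma~\ref{lem:average} so is $\tau=H^{k+1}\sigma$. By \eqref{eq:hardy}, the first application of $H$ gives continuity on $(0,1)$ and each further one adds a continuous derivative there. Hence $\tau\in C^k(0,1)$.

We claim that, for $j=0,\dots,k$,
\begin{equation}\label{eq:claim}
a_1\cdots a_j\,\tau^{(j)}(b)\in V\qquad\text{for all }b\in\A_0 .
\end{equation}
The case $j=0$ holds because $\tau$ is available. Assume \eqref{eq:claim} for some $j<k$. For small $t\neq0$ we have $b+ta_{j+1}\in\A_0$, so $V$ contains the left side of
\[
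a_1\cdots a_j\,\frac{\tau^{(j)}(b+ta_{j+1})-\tau^{(j)}(b)}{t}\ \xrightarrow[t\to0]{}\ a_1\cdots a_{j+1}\,\tau^{(j+1)}(b).
\]
The convergence is uniform, by the mean value theorem and the uniform continuity of $\tau^{(j+1)}$ on compact subintervals of $(0,1)$. This proves the claim.

Since $\tau$ is not a polynomial on $(0,1)$, there is $c\in(0,1)$ with $\tau^{(k)}(c)\ne0$. Taking $j=k$ and the constant function $b=c$ in \eqref{eq:claim} gives $a_1\cdots a_k\in V$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
If $\varphi$ is such a uniform limit, substituting $x=b(p)$ shows that $\varphi$ is available, and the preceding proof applies with $\tau=H^{k+1}\varphi$. For the converse, apply the conclusion to $e^s$ in the two-point setting of Section~\ref{sec:counter}.
\end{proof}

\begin{remark}
The argument proves that $\Sigma(\sigma,\A)$ is dense in $C(\K,\R)$ for every admissible $\sigma$ and every pair satisfying \eqref{eq:star}. Taking the affine functions on $\K\subset\R^d$ gives Theorem~\ref{th:euclid}.
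\end{remark}

\section{Universal approximation theorem for product spaces}

The result of~\cite{pk} for samples with several components follows from the preceding remark.

\begin{theorem}\label{th:cartesian}
Let $\X_1,\dots,\X_l$ be compact metric spaces, let $\F_j\subset C(\X_j,\R)$ be dense, and let $\sigma$ be admissible. Then the functions $\sigma\bigl(c+\sum_jw_jf_j(x_j)\bigr)$ with $c,w_j\in\R$ and $f_j\in\F_j$ have dense span in $C(\X_1\times\dots\times\X_l,\R)$.
\end{theorem}

\begin{proof}
The sums $a=\sum_jf_j(x_j)$ with $f_j\in C(\X_j,\R)$ satisfy \eqref{eq:star}, so the functions $e^a$ have dense span. By continuity of the exponential, this remains true with $f_j$ restricted to $\F_j$. On the compact range of each such $a$, the exponential is a uniform limit of sums $\sum_i\alpha_i\sigma(w_ix+c_i)$, again by the remark. Substituting $x=a$ gives networks of the required form.
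\end{proof}

\section{Multi-instance learning and tree-structured data}

The applications in~\cite{pk} are now also independent of outside approximation theorems. Let $\sigma$ be continuous and non-polynomial, so that all networks are continuous. For a compact $\X\subset\R^d$, take $\F$ in Theorem~\ref{th:main} to be the networks of Theorem~\ref{th:euclid}. Linear maps commute with integration, so a non-linear layer, a mean, a second non-linear layer and a linear output suffice to approximate every continuous function on $\PX$. The construction can be nested.

\begin{corollary}
Let $\X$ be built from compact subsets of Euclidean spaces by finitely many Cartesian products and passages to the space of all Borel probability measures with the weak$^*$ topology. Then the correspondingly nested networks are dense in $C(\X,\R)$.
\end{corollary}

\begin{proof}
Both operations preserve compactness and metrizability. Use induction on the construction of $\X$, with Theorem~\ref{th:euclid} at the leaves and Theorem~\ref{th:main} or~\ref{th:cartesian} at the inner nodes.
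\end{proof}

\section{Related work}

The closest proof is that of Ismailov~\cite[Theorem~2.1]{ismailov}, which treats continuous activations on topological vector spaces and applies to measures. It has four steps. A smooth univariate activation is differentiated and the Weierstrass theorem is applied. Smoothness is then removed by the mollifier argument. Next, the Stone--Weierstrass theorem is applied to exponentials of features. Finally, each exponential is replaced by a univariate network. The table compares the ingredients.

\begin{center}
\small
\begin{tabular}{llll}
\toprule
Ingredient & \cite{pk} & \cite{ismailov} & Section~\ref{sec:main}\\
\midrule
Euclidean approximation theorem & cited, all $d$ & proved first, $d=1$ & not used\\
Smooth test functions & through \cite{leshno} & used & not used\\
Contradiction over all mollifiers & through \cite{leshno} & used & identity \eqref{eq:hardy} instead\\
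Weierstrass theorem & through \cite{leshno} & cited & not used\\
Stone--Weierstrass theorem & cited & cited & formula for $g_k$ instead\\
Riemann sums, difference quotients & through \cite{leshno} & used & used\\
\bottomrule
\end{tabular}
\end{center}

If the Stone--Weierstrass theorem is granted, as it is in both earlier proofs, only Lemma~\ref{lem:average} and the induction \eqref{eq:claim} remain. They also handle discontinuous activations without a separate case.

Several ideas used here are borrowed. Realizing an average of neurons by Riemann sums and obtaining monomials by differentiating in the weights are the method of~\cite{leshno}; see also~\cite{pinkus}, and~\cite{mhaskar} for mixed derivatives. A hypothesis on a single interval appears in~\cite{hornik}. Abstract feature families like \eqref{eq:star} are studied in~\cite{cuchiero,stinchcombe}. The principle behind Corollary~\ref{cor:sharp}, that universality is decided in one dimension, is found in~\cite{chen,ismailov}. The function $g_k$ is an inverse-distance average in the manner of Shepard~\cite{shepard}, and inversion by a geometric series is standard in Banach algebras. Elementary proofs of the Stone--Weierstrass theorem by high powers are well known~\cite{brosowski}, and no novelty is claimed for Theorem~\ref{th:products}. The operator $H$ is Hardy's averaging operator~\cite{hardy}. The contribution of this work is its use in place of mollification, for which the author knows no precedent, and the resulting direct proof.

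Other approaches use more machinery or prove a different statement. Chong's algebraic proof on $\R^d$~\cite{chong} uses best polynomial approximants, generalized Wronskians and the Stone--Weierstrass theorem. The proof for topological vector spaces in~\cite{baghbanbashi} combines that theorem with finite-dimensional pushforward measures. Monico's elementary proof~\cite{monico} requires three hidden layers and a bounded, continuous, increasing activation.

\section{Conclusion}

Universal approximation on compact sets of probability measures follows from averaging a neuron over its weight, differentiating the result, and forming one weighted average of values of the target function. The same argument gives the Euclidean, product and tree-structured versions. Like the original proof, it gives no bound on the size of the network. Corollary~\ref{cor:sharp} describes the valid activations by an approximation property in one variable, and it would be interesting to replace this by an intrinsic condition on a measurable function.

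\begin{thebibliography}{99}
\small

\bibitem{baghbanbashi} M.~J. Baghbanbashi and A.~Ghorbanalizadeh. Density of neural network classes on compact subsets of topological vector spaces. arXiv:2605.22482, 2026.

\bibitem{brosowski} B.~Brosowski and F.~Deutsch. An elementary proof of the Stone--Weierstrass theorem. \emph{Proc. Amer. Math. Soc.}, 81:89--92, 1981.

\bibitem{chen} T.~Chen and H.~Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. \emph{IEEE Trans. Neural Networks}, 6:911--917, 1995.

\bibitem{chong} K.~F.~E. Chong. A closer look at the approximation capabilities of neural networks. In \emph{ICLR}, 2020. arXiv:2002.06505.

\bibitem{cuchiero} C.~Cuchiero, P.~Schmocker, and J.~Teichmann. Global universal approximation of functional input maps on weighted spaces. arXiv:2306.03303, 2023.

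\bibitem{edwards} H.~Edwards and A.~Storkey. Towards a neural statistician. In \emph{ICLR}, 2017.

\bibitem{hardy} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}, Chapter~IX. Cambridge University Press, 1934.

\bibitem{hornik} K.~Hornik. Some new results on neural network approximation. \emph{Neural Networks}, 6:1069--1072, 1993.

\bibitem{ismailov} V.~E. Ismailov. Universal approximation theorem for neural networks with inputs from a topological vector space. arXiv:2409.12913, 2024.

\bibitem{leshno} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.

\bibitem{mhaskar} H.~N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Computation}, 8:164--177, 1996.

\bibitem{monico} C.~Monico. An elementary proof of a universal approximation theorem. arXiv:2406.10002, 2024.

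\bibitem{pk} T.~Pevn\'y and V.~Kova\v{r}\'ik. Approximation capability of neural networks on spaces of probability measures and tree-structured domains. arXiv:1906.00764, 2019.

\bibitem{somol} T.~Pevn\'y and P.~Somol. Using neural network formalism to solve multiple-instance problems. In \emph{International Symposium on Neural Networks}, 2017.

\bibitem{pinkus} A.~Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8:143--195, 1999.

\bibitem{shepard} D.~Shepard. A two-dimensional interpolation function for irregularly-spaced data. In \emph{Proc. 23rd ACM National Conference}, pages 517--524, 1968.

\bibitem{stinchcombe} M.~B. Stinchcombe. Neural network approximation of continuous functionals and continuous functions on compactifications. \emph{Neural Networks}, 12:467--477, 1999.

\bibitem{zaheer} M.~Zaheer, S.~Kottur, S.~Ravanbakhsh, B.~P\'oczos, R.~Salakhutdinov, and A.~Smola. Deep sets. In \emph{Advances in Neural Information Processing Systems}, 2017.

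\end{thebibliography}
\end{document}
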